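# Ambiguity Similarity on a Single Delay-Doppler Zone Forces Code Similarity for Dithered Phase Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Radar codes are often kept close to a reference code in order to preserve its ambiguity surface. This paper asks whether that restriction is necessary. We start from an arbitrary phase code of length $N$ and multiply its entries by independent random phases with a fixed nondegenerate law, however narrow. We prove that, with probability tending to one, the resulting code is stably determined by its ambiguity modulus on any fixed open zone of the normalized delay-Doppler plane that contains a delay shorter than half the code length. Every code of the same length and energy whose squared ambiguity modulus is $L^1$-close on the zone must be close to the dithered code, up to shift, modulation and reversal. The tolerance is not explicit, but it depends neither on $N$ nor on the initial code. The delay threshold is sharp, and the result fails without dither. For uniformly random codes we also describe sidelobe correlation at all distances: the sidelobes of another code correlate with those of the random code if and only if the two codes correlate, up to the same transformations.

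**Index Terms:** Radar code design, similarity constraint, radar ambiguity problem, stable phase retrieval.

## I. INTRODUCTION

De Maio, De Nicola, Huang, Luo and Zhang [1] maximize detection performance over phase codes $c$ satisfying $\|c-c_0\|_\infty\le\epsilon$. This similarity constraint has since become a standard design tool (see, for instance, [2]). It stands in for a requirement on the ambiguity surface, and one implication is elementary: close codes have close surfaces. The converse decides what the substitution costs. If distant codes could reproduce the reference surface, at least on the zone where targets and clutter lie, the constraint would discard useful designs.

With exact data on the whole plane, the converse is Bueckner's radar ambiguity problem [3], [4]. The closest earlier result is due to Garrigós, Jaming and Poly [5] and Bonami, Garrigós and Jaming [6]. Outside a semialgebraic set of positive codimension, a finite sequence has only trivial ambiguity partners. Pinilla et al. [7] prove generic uniqueness from exact samples for band-limited and time-limited signals. These statements do not give a tolerance uniform in $N$. They also do not decide the case of phase codes, which form a null set in $\mathbb C^N$. Stability is much better understood for Gabor phase retrieval [8], [9], but there the window is known, whereas here the unknown code is its own window.

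We prove a converse that is uniform in $N$ and uses only an arbitrarily small fixed zone. It holds for almost all codes in the similarity region of *every* phase code $c_0$, for continuous and finite alphabets alike, provided that the region contains more than one code. To the best of our knowledge, no such result has been published.

The main difficulty is that a competing code can be chosen after the reference is known. Both have $N$ entries, so a direct union bound over competitors does not suffice. We prove instead that a Gaussian integration by parts formula for the sidelobes holds simultaneously for all competitors.

Several ingredients are borrowed. Decomposing a measure through a weak Gaussian observation is an idea of Eldan [10]; see also [11]. We use Latała's tensor inequality [12], the restricted isometry theorem of Krahmer, Mendelson and Rauhut [13], and a discrete form of Wigner measures [14].

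Section II gives the model, and Section III states the main results. Section IV proves the integration by parts formula. Sections V and VI apply it to sidelobe correlation and to zone similarity. Section VII examines the assumptions, and Section VIII concludes.

## II. SYSTEM MODEL

Consider the pulse train $\sum_k c_k\,p(t-kT_r)$, with the code $c$ supported on $I=\{0,\dots,N-1\}$. When the duty cycle is at most $1/2$, its ambiguity modulus factors into that of a single pulse and that of

$$A_c(\tau,\nu)=\sum_k c_k\bar c_{k+\tau}e^{j2\pi k\nu},\qquad \tau\in\mathbb Z,\quad \nu\in\mathbb T=\mathbb R/\mathbb Z,$$

where $j=\sqrt{-1}$ (see [6]). Let $\mathcal C_N$ be the set of codes of energy $\sum|c_k|^2=N$, with arbitrary amplitudes. For these codes, $\sum_\tau\int|A_c|^2d\nu=N^2$. The *trivial transformations*

$$(Uc)_k=e^{j(\alpha+\beta k)}c_{h\pm k},\qquad \alpha,\beta\in\mathbb R,\quad h\in\mathbb Z,$$

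leave $|A_c|$ unchanged.

Let $c_0$ be any phase code. The *dithered reference* is

$$d_k=c_0(k)\zeta_k,\qquad k\in I,$$

where the $\zeta_k$ are i.i.d. of unit modulus, with a fixed law of variance $\sigma^2>0$. If $\zeta_k$ is uniform on the arc $|\zeta-1|\le\epsilon$, then $d$ is a uniformly random point of the feasible set of [1]. The same holds for a finite alphabet, using the roots of unity in that arc, provided that there are at least two. We write $\xi=d-Ed$.

### A. Sampled Notation

In the proofs we pad codes with zeros to $\mathbb Z_n$, where $n=2N$. Set $L=\log n$ and $e(s)=e^{j2\pi s/n}$. We use the normalized inner product $\langle x,y\rangle=n^{-1}\sum x_k\bar y_k$ and its norm $\|x\|$. The Euclidean norm is $|x|$, the Frobenius norm is $\|\cdot\|_F$, and $\lesssim$ hides a constant independent of $N$ and $c_0$.

For $\lambda=(\tau,l)$ and $\mu=(h,m)$ in $\mathbb Z_n^2$, define

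$$a_{x,y}(\lambda)=n^{-1/2}\sum_k x_k\bar y_{k+\tau}e(kl),\qquad (\pi_\mu x)_k=e(mk)x_{k-h},\qquad e_\mu(\lambda)=e(hl-m\tau).$$

Write $a_x=a_{x,x}$ and $\check x_k=x_{-k}$. The average over $\lambda$ is denoted by $\operatorname{Av}$, and the $L^p$ norms of functions of $\lambda$ refer to this average. Direct summation gives

$$a_{\pi_\mu x}=e_\mu a_x,\qquad a_{\check x,\check y}(\tau,l)=e(-\tau l)\,\overline{a_{y,x}(\tau,l)},\tag{1}$$

and Sussman's identity [15],

$$\operatorname{Av}\big[e_\mu\, a_{x,y}\,\bar a_{x',y'}\big]=\langle\pi_\mu x,x'\rangle\overline{\langle\pi_\mu y,y'\rangle}.\tag{2}$$

In particular, $\|a_{x,y}\|_2=\|x\|\|y\|$. For $F=\sum_\mu\hat F(\mu)e_\mu$, let $\|F\|_W=\sum_\mu|\hat F(\mu)|$. This norm is submultiplicative and dominates $\|F\|_\infty$. Finally, put $\tilde F(\tau,s)=n^{-1}\sum_lF(\tau,l)e(sl)$.

## III. SIMILARITY CRITERIA AND MAIN RESULTS

For $c,d\in\mathcal C_N$, code similarity is measured by

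$$\gamma(c,d)=\frac1N\max_U\Big|\sum_kc_k\overline{(Ud)_k}\Big|,\qquad \operatorname{dist}(c,d)=\frac{\min_U|c-Ud|}{\sqrt N}=\sqrt{2-2\gamma(c,d)}.$$

A *zone* is a nonempty open set $\Omega\subset(-1,1)\times\mathbb T$ that does not depend on $N$. Ambiguity similarity on the zone is measured by

$$D_\Omega(c,d)=\frac1{N^2}\sum_\tau\int_{\mathbb T}1_\Omega(\tau/N,\nu)\,\Big||A_c(\tau,\nu)|^2-|A_d(\tau,\nu)|^2\Big|\,d\nu .$$

The $L^2(\mathbb Z\times\mathbb T)$ distance between $A_c$ and $A_{Ud}$ is at most $2\sqrt N|c-Ud|$. Cauchy–Schwarz therefore gives

$$D_\Omega(c,d)\le4\operatorname{dist}(c,d).\tag{3}$$

Our main result is the converse.

**Theorem 3.1:** Fix a dither law with $\sigma>0$ and a zone $\Omega$ containing a point $(t,\nu)$ with $|t|<1/2$. For every $r>0$ there is $\kappa>0$, depending only on $r$, $\Omega$ and the dither law, with the following property. With probability tending to one as $N\to\infty$, uniformly over phase codes $c_0$,

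$$D_\Omega(c,d)\le\kappa\quad\Longrightarrow\quad\operatorname{dist}(c,d)\le r\qquad\text{for all }c\in\mathcal C_N .$$

By (3), agreement on the zone then extends to the whole plane, with error at most $4r$.

The second result concerns codes at any distance. If $E\zeta_k=0$, then $E|A_d(\tau,\nu)|^2=N-|\tau|$ for $0<|\tau|<N$. We define the sidelobe covariance

$$\operatorname{Cov}(c,d)=\frac1{N^3}\sum_{0<|\tau|<N}\int_{\mathbb T}|A_c|^2\big(|A_d|^2-(N-|\tau|)\big)\,d\nu .$$

**Theorem 3.2:** Suppose that $E\zeta_k=0$, as for uniformly random binary, polyphase or continuous-phase codes. With probability tending to one, uniformly over $c\in\mathcal C_N$,

$$\tfrac12\gamma(c,d)^4-o(1)\le\operatorname{Cov}(c,d)\le\gamma(c,d)^2+o(1).$$

Both bounds follow from an asymptotic identity, Theorem 5.2.

## IV. A UNIFORM INTEGRATION BY PARTS FORMULA

### A. A Bound for Quartic Maps

For a four-linear form, let $\|\cdot\|_\square$ be the largest operator norm of the three matrices obtained by grouping its indices in two pairs.

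**Lemma 4.1:** Let $T:(\mathbb R^q)^4\to\mathbb R^q$ be four-linear, with $q\ge3$, and put $P(x)=T(x,x,x,x)$. Let $\mathcal K$ be a nonempty compact convex subset of the Euclidean unit ball, and let $g$ be a standard Gaussian vector. Define

$$b_0=\sup_{\mathcal K}|P|,\qquad b_1=\sup_{\mathcal K}\|\nabla P\|_F,\qquad b_2=E\|g\cdot T\|_\square .$$

Then, for every $s>0$, and with an absolute implied constant,

$$E\sup_{x\in\mathcal K}g\cdot P(x)\lesssim b_1+b_0\sqrt s+b_2\,q^{1/3}/\sqrt s .$$

*Proof.* Latała's inequality [12, Theorem 2] states that a real four-linear form $S$ satisfies, for $p\ge2$,

$$E\sup_{|x_i|\le1}|S(g,x_2,x_3,x_4)|\lesssim p^{-3/2}\sum_{\mathcal P}p^{|\mathcal P|/2}\|S\|_{\mathcal P}.$$

The sum runs over partitions of the four indices, and $\|S\|_{\mathcal P}$ is the norm of $S$ as a multilinear form with one Euclidean argument for each block.

The one-block norm is at most $q\|S\|_\square$. The norms with block sizes $1$ and $3$ are at most $\sqrt q\|S\|_\square$. All the others are at most $\|S\|_\square$. Taking $p=q^{2/3}$ gives

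$$E\sup_{|x_i|\le1}|S(g,x_2,x_3,x_4)|\lesssim q^{1/3}\|S\|_\square,\tag{4}$$

and likewise with $g$ in any other position.

Let $X=X(g)\in\mathcal K$ be a measurable maximizer of $g\cdot P$. Take a standard Gaussian vector $g'$ and a standard Brownian motion $(W_u)$, with $g,g',W$ independent. Introduce the observations

$$y=\sqrt s\,X+g',\qquad z_u=ug+W_u,$$

and put

$$\hat X=E[X\mid y,z_u],\qquad J=\operatorname{cov}(X,g\mid y,z_u),\qquad \Delta=E[g\mid y,z_u]-\frac{z_u}{1+u}.$$

Convexity gives $\hat X\in\mathcal K$. Differentiating Bayes' formula gives $\nabla_z\hat X=J$.

By the filtering equation (see [11]), the martingale $\hat X$ has diffusion matrix $J$. Hence $\int_0^2E\|J\|_F^2\,du\le E|X|^2\le1$.

The I-MMSE identity [16] says that the derivative of $I(g;z_u)$ is half the minimum mean square error. Apply it with and without conditioning on $y$, noting that $E[g\mid z_u]=z_u/(1+u)$. This gives

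$$\int_0^2E|\Delta|^2du=2I(y;z_2)\le2I(y;X)\le s .$$

We can therefore fix $u\in[1,2]$ with $E\|J\|_F^2\le2$ and $E|\Delta|^2\le2s$. Write $z=z_u$.

First we replace $X$ by $\hat X$. Note that

$$X-\hat X=-s^{-1/2}\big(g'-E[g'\mid y,z]\big).$$

Expand $z\cdot(P(X)-P(\hat X))$ into four terms, each with $X-\hat X$ in one position. Each term is bounded by a seminorm of $X-\hat X$ that depends only on $z$. Since $g'$ is independent of $z$, conditional Jensen and (4) give

$$E\big|z\cdot(P(X)-P(\hat X))\big|\lesssim b_2\,q^{1/3}/\sqrt s .\tag{5}$$

Next, Gaussian integration by parts in $W_u$ gives

$$E\big[(z-ug)\cdot P(\hat X)\big]=u\,E\operatorname{tr}\big(\nabla P(\hat X)J\big).$$

Since $E[z-ug\mid y,z]=z/(1+u)-u\Delta$, it follows that

$$E[z\cdot P(\hat X)]=u(1+u)\,E\big[\operatorname{tr}(\nabla P(\hat X)J)+\Delta\cdot P(\hat X)\big]\lesssim b_1+b_0\sqrt s .$$

Combine this with (5) and with $E[z\cdot P(X)]=uE[g\cdot P(X)]$. □

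### B. Application to Ambiguity Surfaces

Set $\rho=n^{-1/40}$ and $K=2\rho^{-2}$. Let $z,z'$ be independent random vectors on $\mathbb Z_n$, with independent zero-mean entries of modulus at most $2$. For $H\subset\mathbb Z_n^2$, put

$$\theta_{x,H}=\sum_{\mu\in H}\langle\pi_\mu x,z\rangle\overline{\langle\pi_\mu x,z'\rangle}\;\bar e_\mu .$$

By (2), this is a partial Fourier sum of $a_x\bar a_{z,z'}$. Call $H$ *sufficient for $x$* if $|H|\le K$ and $|\langle\pi_\mu x,z'\rangle|\le2\rho$ for all $\mu\notin H$.

**Theorem 4.2:** Let $\mathcal W$ be a deterministic family of at most $n^2$ functions of $\lambda$, each bounded by $1$. Then

$$E\sup\Big|\operatorname{Av}\Big[\omega\big(|a_x|^2\bar a_{z,z'}-\theta_{x,H}\bar a_x-\theta_{\check x,H'}\bar a_{\check x}\big)\Big]\Big|\lesssim\rho .\tag{6}$$

The supremum is over $\omega\in\mathcal W$, $\|x\|\le1$, and sets $H,H'$ sufficient for $x,\check x$, respectively.

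*Proof.* Condition on $z'$. The supremum is a seminorm of $z$. By symmetrization and contraction, we may replace $z$ by a standard Gaussian vector in $\mathbb C^n=\mathbb R^{2n}$, at the cost of a constant. We may also take real parts, after adding the multiples $-\omega$ and $\pm j\omega$ to $\mathcal W$.

Fix $\omega,H,H'$ and call the average $G(x;z)$. The admissible $x$ form a compact convex set. We apply Lemma 4.1 to the quartic map defined by $z\cdot P(x/\sqrt n)=\operatorname{Re}G(x;z)$. Appendix A proves

$$E_{z'}b_2\lesssim K,\tag{7}$$

with a bound that remains valid after maximizing over $\omega,H,H'$ inside the expectation. We now estimate $b_0$ and $b_1$.

*Bound on $b_0$.* Let $\Phi(z')^2$ be the supremum of $\sum_{\mu\in\Lambda}|\langle v,\pi_\mu z'\rangle|^2$ over $\|v\|\le1$ and $|\Lambda|=n$.

By [13, Theorem 1.3], the Gabor matrix of a normalized Rademacher window has restricted isometry constant at most $1/2$ at sparsity $k$ whenever $n\ge Ck\log^2k\log^2n$. The failure probability is at most $n^{-\log n\log^2k}$. Splitting $\Lambda$ into $O(L^4)$ groups gives $E\Phi\lesssim L^2$ for such a window. Since $\Phi$ is a seminorm, symmetrization and contraction give the same bound for $z'$.

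The numbers $|a_x(\lambda)|^2/n$ are at most $1$ and have sum at most $n$. Hence, for $\|v\|\le1$,

$$\operatorname{Av}\big[|a_x|^2|a_{v,z'}|\big]\le\big(\operatorname{Av}\big[|a_x|^2|a_{v,z'}|^2\big]\big)^{1/2}\le\Phi(z').$$

Each of the at most $2K$ subtracted terms of $G(x;v)$ is $O(1)$. Thus $b_0\lesssim n^{-1/2}(\Phi(z')+K)$.

*Bound on $b_1$.* By (1), the derivative of $|a_x|^2$ in a direction $v$ is

$$(a_{v,x}+a_{x,v})\bar a_x+(a_{\check v,\check x}+a_{\check x,\check v})\bar a_{\check x}.$$

We treat the first pair of terms together with $\theta_{x,H}\bar a_x$. The second pair is handled identically, using $H'$.

Put $F=\omega\bar a_x$, so that $\|F\|_2\le1$. By (2),

$$\operatorname{Av}\big[Fa_{v,x}\bar a_{z,z'}\big]=\sum_\mu\hat F(\mu)\langle\pi_\mu v,z\rangle\overline{\langle\pi_\mu x,z'\rangle}.\tag{8}$$

The subtracted expression is $\sum_{\mu\in H}\hat F(\mu)\langle\pi_\mu x,z\rangle\overline{\langle\pi_\mu x,z'\rangle}$. Differentiating its factor $\langle\pi_\mu x,z\rangle$ cancels exactly the terms $\mu\in H$ of (8).

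In the variables $v/\sqrt n$ and $z$, the forms $\langle\pi_\mu v,z\rangle$ have matrices $\pi_\mu/\sqrt n$, which are orthonormal in Frobenius norm. So the uncancelled part of (8) has Frobenius norm at most $2\rho\|F\|_2\le2\rho$. Differentiating the other factors of the subtracted expression produces $O(K)$ forms of bounded rank, each of norm $O(n^{-1/2})$.

It remains to treat $\operatorname{Av}[Fa_{x,v}\bar a_{z,z'}]$. Its coefficient of $\bar z_i\bar v_{i+h}$ is

$$n^{-2}\sum_\tau B_h(i,\tau)\,\tilde F(\tau,h-\tau),\qquad B_h(i,\tau)=x_{i+h-\tau}z'_{i+\tau}.$$

Since $\sum_{\tau,s}|\tilde F(\tau,s)|^2\le n$, its contribution to $b_1$ is $O(n^{-1}\max_h\|B_h\|_{op})$. Moreover,

$$(B_h^\dagger B_h)(\tau,\tau+r)=\sum_i\big(\bar x_{i+h-2\tau}x_{i+h-2\tau-r}\big)\big(\bar z'_iz'_{i+r}\big).$$

For fixed $r$, this is a cyclic correlation evaluated at $h-2\tau$. Apply Parseval's identity for $r\ne0$, and bound each entry by $4n$ for $r=0$. This yields

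$$\|B_h\|_{op}^4\le\|B_h^\dagger B_h\|_F^2\lesssim n^3\Big(1+\max_{r\ne0,\,l}|a_{z'}(r,l)|^2\Big).$$

The maximum has expectation $O(L)$. Indeed, each $a_{z'}(r,l)$ with $r\neq0$ splits into at most three sums of independent centered terms, to which Hoeffding's inequality applies. Altogether, uniformly in $\omega,H,H'$, the quantity $b_1$ is bounded by a variable of expectation

$$O\big(\rho+Kn^{-1/2}+n^{-1/4}L^{1/4}\big)=O(\rho).$$

*Conclusion.* There are $\exp(O(KL))$ triples $(\omega,H,H')$. For each triple, the supremum over $x$ is a $b_0$-Lipschitz function of the Gaussian vector $z$. By Gaussian concentration, maximizing over triples adds $O(\sqrt{KL}\max b_0)$ to the largest conditional expectation.

Apply Lemma 4.1 with $s=n^{5/6}$ and average over $z'$. The left side of (6) is at most a constant times

$$\rho+Kn^{-1/12}+K^{3/2}L^{1/2}n^{-1/2}\lesssim\rho .\qquad\square$$

## V. CORRELATION OF SIDELOBE PATTERNS

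We return to the dithered reference. For $\|x\|\le1$, define

$$H(x)=\{\mu:|\langle\pi_\mu x,\xi\rangle|>\rho\},\qquad \theta_x=\sum_{\mu\in H(x)}|\langle\pi_\mu x,\xi\rangle|^2\,\bar e_\mu,\qquad Y_x=\theta_x\bar a_x+\theta_{\check x}\bar a_{\check x}.$$

By (2), every function $\alpha$ satisfies

$$\big|\operatorname{Av}[\alpha(a_x\bar a_\xi-\theta_x)]\big|\le\rho^2\|\alpha\|_W .\tag{9}$$

Put $\eta=\sqrt{L/n}$ and $\theta_0(\tau,l)=\sigma^4(N-|\tau|)/n$ for $|\tau|\le N$.

**Proposition 5.1:** On an event $\mathcal E$ of probability $1-O(n^{-10})$, the following statements hold for large $n$.

1) For all $\mu=(h,m)$, both $\langle\pi_\mu\xi,\xi\rangle$ and $\langle\pi_\mu d,\xi\rangle$ equal
$$1_{h=0}\,\frac{\sigma^2}{n}\sum_{k\in I}e(mk)+O(\eta),$$
while $\langle\pi_\mu\check\xi,\xi\rangle$ and $\langle\pi_\mu\check d,\xi\rangle$ are $O(\eta)$.

2) For all $\|x\|\le1$, we have $|H(x)|+|H(\check x)|\le K$ and $\|\theta_x\|_W+\|\theta_{\check x}\|_W\le(\sigma^2+o(1))\|x\|^2$.

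3) We have $\|\theta_d-\theta_0\|_W=o(1)$ and $\theta_{\check d}=0$.

*Proof.* See Appendix B. □

We use random labels to create the independence required by Theorem 4.2. Assign i.i.d. labels to the indices, independently of $d$, with labels $1$ and $2$ each having probability $\delta$. Let $z_i$ be $\xi$ restricted to label $i$, and let $E_S$ denote expectation over the labels.

Suppose that $\mathcal W$ consists of at most $n^2$ functions bounded by $n$, determined by the labels and by the entries of $d$ whose label is neither $1$ nor $2$. Then

$$E\Big[1_{\mathcal E}\sup_{\|x\|\le1}E_S\max_{\omega\in\mathcal W}\Big|\operatorname{Av}\big[\omega\big(|a_x|^2\bar a_{z_1,z_2}-\delta^2Y_x\big)\big]\Big|\Big]\lesssim\rho\Big(1+E\max_{\mathcal W}\|\omega\|_\infty\Big).\tag{10}$$

To see this, fix $d\in\mathcal E$ and $x$. Except on a set of labels of probability $O(n^{-10})$, Hoeffding's inequality gives

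$$\langle\pi_\mu x,z_i\rangle=\delta\langle\pi_\mu x,\xi\rangle+O(\eta)\qquad\text{for all }\mu\text{ and }i=1,2,$$

and likewise for $\check x$. The sets $H(x)$ and $H(\check x)$ are then sufficient, and the corresponding partial sums equal $\delta^2\theta_x$ and $\delta^2\theta_{\check x}$ up to $O(K\eta)$. The error is thus controlled by the supremum in (6), which does not depend on $x$. Apply Theorem 4.2 conditionally on the labels and on the remaining entries of $d$. The exceptional labels contribute $O(n^{-8})$. This proves (10).

**Theorem 5.2:** With probability tending to one, uniformly in $c_0$, the identity

$$\operatorname{Av}\big[1_{\tau\ne0}\,\alpha\,|a_x|^2(|a_\xi|^2-\theta_0)\big]=\operatorname{Av}\big[\alpha(|\theta_x|^2+|\theta_{\check x}|^2)\big]+O(n^{-1/100})\tag{11}$$

holds for all $\|x\|\le1$ and all $\|\alpha\|_W\le1$. On the same event,

$$\|a_{x,\xi}\|_4^4=\operatorname{Av}\big[|a_x|^2|a_\xi|^2\big]\lesssim1\qquad\text{for all }\|x\|\le1.\tag{12}$$

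*Proof.* Use four equally likely labels and the family $\mathcal W=\{e_\mu a_{z_3,z_4}\}$. By Hoeffding's inequality, $E\|a_{z_3,z_4}\|_\infty\lesssim\sqrt L$. Also,

$$E_S\,a_{z_3,z_4}=4^{-2}1_{\tau\ne0}\,a_\xi,\qquad E_S\big[\bar a_{z_1,z_2}a_{z_3,z_4}\big]=4^{-4}\Psi,$$

where $\Psi$ consists of the terms of $|a_\xi|^2$ that involve four distinct indices. In particular, $\Psi=0$ at $\tau=0$.

For $\tau\ne0$, the omitted terms are $n^{-1}\sum_k|\xi_k|^2|\xi_{k+\tau}|^2$ and two sums of modulus $n^{-1}|\sum_k\bar\xi_k\xi_{k+\tau}^2\bar\xi_{k+2\tau}|$. The first has mean $\theta_0$, and the others have mean zero. Each splits into a bounded number of sums of independent terms. With probability tending to one, therefore,

$$\Psi=|a_\xi|^2-\theta_0+O(\eta)\qquad\text{for all }\tau\ne0.$$

Now (10) and Markov's inequality show that the left side of (11) equals

$$\operatorname{Av}[1_{\tau\ne0}\,\alpha\,a_\xi Y_x]+O(n^{-1/100}).$$

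This holds first for $\alpha=e_\mu$, and then by linearity for $\|\alpha\|_W\le1$. We may drop the indicator, because $\operatorname{Av}[1_{\tau=0}|a_\xi|^2]\lesssim1/n$ and $\|Y_x\|_2\lesssim1$. Applying (9) to $x$ and $\check x$ proves (11).

The equality in (12) is Parseval's identity applied to (2). For the bound, take $\alpha=1$ in (11). The row $\tau=0$ contributes $O(1)$, since $|a_x|^2\le n$. □

*Proof of Theorem 3.2.* Here $\xi=d$, $\sigma=1$ and $\|c\|^2=1/2$. The integrand defining $\operatorname{Cov}$ has degree less than $n$ in $\nu$, so the grid computes its integral exactly. Thus (11) gives

$$\operatorname{Cov}(c,d)=8\sum_{\mu\in H(c)}|\langle\pi_\mu c,d\rangle|^4+8\sum_{\mu\in H(\check c)}|\langle\pi_\mu\check c,d\rangle|^4+o(1).$$

Each inner product has modulus at most $\gamma/2$, and their squared moduli sum to at most $1/2+o(1)$. This is the upper bound.

For the lower bound, keep only the orientation and shift attaining $\gamma$. Restoring the Doppler indices below the threshold changes the sum by $O(\rho^2)$. The result is $N^{-3}\int|Q|^4$, where $Q$ is a polynomial in $e^{j2\pi\nu}$ of degree less than $N$ with $\|Q\|_\infty=N\gamma$. Since $|Q|^2$ has fewer than $2N$ Fourier coefficients, $\|Q\|_\infty^4\le2N\int|Q|^4$. □

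## VI. FROM ZONE SIMILARITY TO CODE SIMILARITY

This section proves Theorem 3.1.

Identify the cell $(\tau,l)$ with the point $(\tau/N,l/n)$ of the torus $\mathbb X=(\mathbb R/2\mathbb Z)\times\mathbb T$. Then $e_\mu(t,\nu)=e^{j2\pi(h\nu-mt/2)}$, and fixed smooth functions on $\mathbb X$ have bounded $W$-norm.

Ambiguity moduli are even, so we may assume that $\Omega$ contains the closure of an open rectangle $\Omega_0=(t_1,t_2)\times(\nu_1,\nu_2)$ with $0<t_1<t_2<1/2$. Put $\Omega_1=\Omega_0\cup(-\Omega_0)$. Fix an even smooth function $0\le\chi\le1$ that is positive exactly on $\Omega_1$.

Suppose that the theorem fails for some $r$. Then, for each $\kappa$, the failure probability stays bounded away from zero along some sequence of lengths and initial codes. By a diagonal choice, there is a deterministic sequence of pairs $(c,d)$ with

$$N\to\infty,\qquad D_\Omega(c,d)\to0,\qquad \operatorname{dist}(c,d)>r.$$

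We can also require that Proposition 5.1 and (12) hold. Finally, by Markov's inequality, we can require that the supremum in (10) tends to zero for each of the countably many families $\mathcal W$ specified below. We shall show that $\gamma(c,d)\to1$ along a subsequence, which is a contradiction.

A trigonometric polynomial $Q$ of degree at most $n$ satisfies the Marcinkiewicz–Zygmund inequality $n^{-1}\sum_l|Q(l/n)|\lesssim\int|Q|$. Apply it, for each $\tau$, to $|A_c|^2-|A_d|^2$ multiplied by the Fejér mean of order $N$ of $\chi(\tau/N,\cdot)$. These means converge uniformly, so

$$\operatorname{Av}\Big[\chi\,\big||a_c|^2-|a_d|^2\big|\Big]\to0 .\tag{13}$$

### A. Recovering the Phase of the Ambiguity Function

Write $\theta=\theta_c$, $\theta'=\theta_{\check c}$ and $v=(1+|a_d|^2)^{-1}$. We claim that, for each $F\in\{a_\xi,\ a_{\check\xi},\ va_d\}$,

$$\sup_{\|\alpha\|_W\le1}\big|\operatorname{Av}\big[\chi\alpha F\,(Y_c-\theta_0\bar a_d)\big]\big|\to0 .\tag{14}$$

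Fix a rational $\delta\in(0,1/2)$. Build $F^\circ$ in the same way as $F$, using $\xi-z_1-z_2$ and $d-z_1-z_2$, and truncate it radially at modulus $\delta^{-1/2}$. Then $\mathcal W=\{\chi e_\mu F^\circ\}$ is allowed in (10). These are the families mentioned above.

We have $E_S\|z_1+z_2\|^2\lesssim\delta$, and $\|F\|_4\lesssim1$ by (12). Since truncation and $u\mapsto u/(1+|u|^2)$ are Lipschitz, it follows that

$$E_S\|F-F^\circ\|_2\lesssim\sqrt\delta .$$

Expanding the square gives $E_S|a_{z_1,z_2}|^2\lesssim1+|a_\xi|^2$. Cauchy–Schwarz, (12) and (13) therefore imply

$$E_S\operatorname{Av}\Big[\chi\,\big||a_c|^2-|a_d|^2\big|\,|a_{z_1,z_2}|\Big]\to0 .$$

Use the estimate supplied by (10) at $x=c$ and at $x=d$, and subtract. This gives

$$E_S\max_\mu\big|\operatorname{Av}[\chi e_\mu F^\circ(Y_c-Y_d)]\big|\to0 .$$

The functions $Y_c$ and $Y_d$ are bounded in $L^2$, and $\|Y_d-\theta_0\bar a_d\|_2\to0$. So the upper limit in (14) is $O(\sqrt\delta)$. Letting $\delta\to0$ proves the claim.

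Take $F=a_\xi$ and $\alpha=|\theta|^2+|\theta'|^2-\theta_0^2$, which has bounded $W$-norm. By (9) and (14),

$$\operatorname{Av}\big[\chi\,(|\theta|^2+|\theta'|^2-\theta_0^2)^2\big]\to0 .\tag{15}$$

Next take $F=a_{\check\xi}$ and $\alpha=\overline{\theta\theta'}$. By (1), $a_{\check\xi}\bar a_x=a_{\check x}\bar a_\xi$ for every $x$. Using (9) and $\theta_{\check d}=0$, we obtain

$$2\operatorname{Av}\big[\chi|\theta\theta'|^2\big]\to0 .\tag{16}$$

Now define

$$Z=\theta_0a_c-\theta a_d-\overline{\theta'}\,a_{\check d}.$$

Again by (1),

$$|Z|^2=\theta_0^2|a_c|^2+\big|\theta a_d+\overline{\theta'}a_{\check d}\big|^2-2\theta_0\operatorname{Re}(a_dY_c).$$

Multiply by $\chi v$ and average. Let $M=\operatorname{Av}[\chi v\theta_0^2|a_d|^2]$.

- The first term gives $M+o(1)$, by (13).
- The second gives $M+o(1)$, by (15), (16) and $v|a_d|^2\le1$.
- The third gives $-2M+o(1)$, by (14) with $F=va_d$ and $\alpha=\theta_0$.

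Hence $\operatorname{Av}[\chi v|Z|^2]\to0$. Since $a_d$ is bounded in $L^2$, it follows that $1_{\Omega_1}Z\to0$ in measure. The function $Z$ is also bounded in $L^2$, so this convergence holds in $L^{4/3}$. By (12) and Hölder's inequality,

$$\sup_{\|y\|\le1}\operatorname{Av}\big[1_{\Omega_1}|Z|\,|a_{y,\xi}|\big]\to0 .\tag{17}$$

Everything in this subsection remains valid if $c$ is replaced by $\check c$ or by $\pi_\mu c$. By (15), after a possible reversal, $\operatorname{Av}[\chi|\theta|^2]$ is bounded away from zero. Since $\|\theta\|_W\lesssim1$, so is $\max_\mu|\operatorname{Av}[\chi e_\mu\theta]|$. As $\theta_{\pi_\mu c}=e_\mu\theta_c$, we may align $c$ so that

$$\liminf|\operatorname{Av}[\chi\theta]|>0 .\tag{18}$$

The aligned code is supported on a cyclic interval of length $N$.

### B. Recovering the Code

Pass to a subsequence along which $\hat\theta(\mu)$ and $\langle\pi_\mu x,y\rangle$ converge for every fixed $\mu\in\mathbb Z^2$ and all $x,y\in\{c,d,\xi\}$.

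The limits of $\hat\theta(\mu)$ are nonnegative and summable. They define a continuous function $\vartheta$ on $\mathbb X$ with $\vartheta(-\lambda)=\overline{\vartheta(\lambda)}$. By (18), $\vartheta(\lambda_0)\ne0$ for some $\lambda_0=(t_0,\nu_0)\in\Omega_0$.

For fixed $\mu,\mu'$ we have $\pi_\mu\pi_{\mu'}=(1+o(1))\pi_{\mu+\mu'}$. Bochner's theorem thus gives a positive semidefinite matrix of measures $(\mathfrak m_{x,y})$ on $\mathbb X$ with

$$\int\bar e_\mu\,d\mathfrak m_{x,y}=\lim\langle\pi_\mu x,y\rangle .$$

Write $p=(s,f)$ for points of $\mathbb X$, $dp$ for normalized Haar measure, and $\mathcal B=[0,1]\times\mathbb T$. Proposition 5.1 gives $\mathfrak m_{\xi,\xi}=\mathfrak m_{d,\xi}=\sigma^21_{\mathcal B}\,dp$. By positive semidefiniteness, $\mathfrak m_{c,\xi}=\sigma^2w\,dp$ for some $w\in L^2$ supported in $\mathcal B$.

For smooth $\psi$ and fixed $\mu'$, expanding $\psi$ in its Fourier series and using (2) gives

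$$\operatorname{Av}\big[\psi\,a_x\,\bar a_{\pi_{\mu'}^\dagger y,\xi}\big]\to\iint\psi(p'-p)\,\bar e_{\mu'}(p)\,d\mathfrak m_{x,y}(p)\,\overline{d\mathfrak m_{x,\xi}(p')}.\tag{19}$$

Take $\psi$ compactly supported in $\Omega_1$, and test the three terms of $Z$ in this way.

- For $\theta_0a_c$, apply (19) to the smooth function $\psi\theta_0$.
- For $\theta a_d$, formula (19) holds with $\psi\theta$ on the left and $\psi\vartheta$ on the right. Indeed, $\|\psi\theta\|_W$ is bounded and $|\langle\pi_\mu d,\xi\rangle|\lesssim(1+|\mu|)^{-1}+\eta$, where $|\mu|$ is the cyclic distance to zero. So the Fourier sum can be truncated uniformly in $N$.
- The term $\overline{\theta'}a_{\check d}$ contributes $O(\eta)$, because $\langle\pi_\mu\check d,\xi\rangle=O(\eta)$ for all $\mu$.

By (17), the total tends to zero. Since $\psi$ and $\mu'$ are arbitrary, we obtain an identity of measures on $\{p'-p\in\Omega_1\}$:

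$$\overline{w(p')}\,d\mathfrak m_{c,y}(p)\,dp'=R(p'-p)\,1_{\mathcal B}(p')\,d\mathfrak m_{d,y}(p)\,dp',\qquad R=\vartheta/\theta_0 .\tag{20}$$

Taking $y=\xi$ gives

$$w(p)\,\overline{w(p+\lambda)}=R(\lambda)\quad\text{for almost all }p\in\mathcal B\cap(\mathcal B-\lambda).\tag{21}$$

By continuity of translation in $L^2$, this holds for every $\lambda\in\Omega_1$.

We now solve (21). Average it against a smooth bump supported near $\lambda_0$. Locally on $(0,1-t_0)\times\mathbb T$, this shows that $w$ times a smooth function is a nonzero constant. The smooth function cannot vanish, because $w\in L^2$ and $|p-p_0|^{-2}$ is not locally integrable in two dimensions. So $w$ is smooth and nowhere zero there.

Using $-\lambda_0$ gives the same conclusion on $(t_0,1)\times\mathbb T$. These two sets cover the interior of $\mathcal B$, because $t_0<1/2$.

Differentiate (21) in $p$. The vector $u=\nabla w/w$ satisfies $u(p+\lambda)=-\overline{u(p)}$ for all $\lambda$ near $\pm\lambda_0$. Thus $u$ is locally constant, hence constant, and it is purely imaginary. By periodicity in $f$,

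$$w(s,f)=w_0\,e^{j2\pi(\beta s+hf)}\quad\text{on }\mathcal B,\qquad w_0\ne0,\quad \beta\in\mathbb R,\quad h\in\mathbb Z .$$

Let $w_*$ be the function given by this formula on $\mathcal B'=(-t_1,1+t_1)\times\mathbb T$. For every $p\in\mathcal B'$, the set of $p'\in\mathcal B$ with $p'-p\in\Omega_1$ has positive measure. For such pairs, (21) gives $R(p'-p)=w_*(p)\overline{w(p')}$. So (20) reduces to $\mathfrak m_{c,y}=w_*\mathfrak m_{d,y}$ on $\mathcal B'$. Taking $y=d$ and then $y=c$ yields

$$\mathfrak m_{c,d}=w_*\,\mathfrak m_{d,d},\qquad \mathfrak m_{c,c}=|w_0|^2\,\mathfrak m_{d,d}\qquad\text{on }\mathcal B'.\tag{22}$$

The $s$-marginal of $\mathfrak m_{x,x}$ is the weak limit of $n^{-1}\sum_k|x_k|^2\delta_{k/N}$. For $x=d$, it is uniform on $[0,1]$ with mass $1/2$. For $x=c$, it has mass $1/2$ and is carried by an arc of length one. By (22), this arc contains $[0,1]$, so it equals $[0,1]$, and $|w_0|=1$. Finally,

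$$\lim\frac1N\Big|\sum_{k\in I}e^{-j2\pi\beta k/N}c_{k-h}\bar d_k\Big|=2\Big|\int_{\mathcal B}e^{-j2\pi(\beta s+hf)}\,d\mathfrak m_{c,d}\Big|=|w_0|=1 .$$

Because $n=2N$, the cyclic alignment agrees on $I$ with a trivial transformation of the original code. Hence $\gamma(c,d)\to1$, contradicting $\operatorname{dist}(c,d)>r$. □

## VII. ANALYSIS OF THE ASSUMPTIONS

**Proposition 7.1:**

1) If a zone $\Omega$ contains no point with $|t|<1/2$, then, with probability tending to one, some phase code $c$ has $D_\Omega(c,d)=0$ and $\operatorname{dist}(c,d)\ge\sigma/4$.

2) Without dither, Theorem 3.1 fails for the P3 reference used in [1].

*Proof.* 1) Since $\Omega$ is open, it involves only delays $|\tau|>N/2$. Obtain $c$ by negating the first $\lfloor N/2\rfloor$ entries of $d$. At those delays, $A_c=-A_d$.

Consider $\sum_kc_k\overline{(U\xi)_k}$. The argument of Appendix B, applied on a polynomially fine frequency grid, shows that this sum is within $o(N)$ of its mean, uniformly in $U$. The mean is $O(1)$ unless $U$ is a pure modulation. In that case its modulus is at most $(0.73+o(1))\sigma^2N$, because $\sup_{u>0}\sin^2u/u<0.73$.

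On the other hand, both $\sum_k(Ud)_k\overline{(U\xi)_k}$ and $|U\xi|^2$ equal $(\sigma^2+o(1))N$. Cauchy–Schwarz gives $|c-Ud|\ge(0.27-o(1))\sigma\sqrt N$.

2) Let $c_0(k)=e^{j\pi k^2/N}$ and $c=\bar c_0$. Their ambiguity moduli are those of Dirichlet kernels centered on the lines $\nu=\pm t$. On a zone whose closure avoids these lines, both are $O(1)$, so $D_\Omega(c,c_0)=O(1/N)$. Yet van der Corput's second derivative estimate gives $\gamma(c,c_0)=O(N^{-1/2})$. □

Theorem 3.1 also limits the detection gain available under a zone constraint. Let $\boldsymbol R\succeq0$ be the matrix whose quadratic form gives the SNR in [1]. On the event of the theorem, simultaneously for all $\boldsymbol R$, every $c\in\mathcal C_N$ with $D_\Omega(c,d)\le\kappa$ satisfies

$$|\boldsymbol R^{1/2}c|\le\max_U\big|\boldsymbol R^{1/2}(Ud)_I\big|+r\sqrt{N\lambda_{\max}(\boldsymbol R)},$$

where $(Ud)_I$ is the restriction to $I$. This follows from the triangle inequality.

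## VIII. CONCLUSIONS

For almost all dithered versions of any long phase code, ambiguity similarity on a fixed zone and Euclidean code similarity control each other, uniformly in the length. This holds exactly when the zone reaches below half the code length. Matching such a reference closely on one zone therefore leaves no freedom to redesign the code, beyond small perturbations and the trivial transformations.

Two questions remain open here. The compactness argument gives no formula for $\kappa$. The results also provide no efficient algorithm for reconstructing the code from the zone.

## APPENDIX A: PROOF OF (7)

Here $z=g$ is Gaussian. By symmetrization and contraction, we may take $z'$ Gaussian as well. Passing from a complex form to its real part changes $\|\cdot\|_\square$ by at most a constant factor.

Each subtracted term in $G$ is a tensor of Frobenius norm at most $\|g\|\|z'\|$. Together they contribute $O(K)$, uniformly in $\omega,H,H'$. The main term comes from the form

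$$\operatorname{Av}\big[\varphi\,a_{x_1,x_2}\,\bar a_{x_3,x_4}\big],\qquad\varphi=\omega\,\bar a_{g,z'} .$$

We bound its three groupings in turn.

*Grouping $12|34$.* The map $x_1\otimes\bar x_2\mapsto a_{x_1,x_2}$ is an isometry. The norm is therefore at most $\|a_{g,z'}\|_\infty$, which has expectation $O(\sqrt L)$.

*Grouping $13|24$.* By (2), the form equals $\sum_\mu\hat\varphi(\mu)\langle\pi_\mu x_1,x_3\rangle\overline{\langle\pi_\mu x_2,x_4\rangle}$. Its norm is at most $n\max_\mu|\hat\varphi(\mu)|$. Each $\hat\varphi(\mu)$ is a bilinear form in $(\bar g,z')$ whose matrix has Frobenius norm at most $1/n$. Its $p$-th moment norm is thus $O(p/n)$. Taking $p$ of order $L$ gives $E\max_{\omega,\mu}n|\hat\varphi(\mu)|\lesssim L$.

*Grouping $14|23$.* The indices of $x_1,\dots,x_4$ satisfy $k_1+k_4=k_2+k_3$. The matrix is block diagonal in this common sum $r$. Its blocks are $n^{-1/2}\sum_{i,i'}\bar g_iz'_{i'}X_{ii'}$, where

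$$X_{ii'}(k,k')=1_{i'-i=k'-k}\;\tilde\omega(k'-k,\;k+k'-r-i).$$

For matrices of dimensions at most $q$, the Gaussian series inequality [17, Theorem 4.1.1] gives

$$E\Big\|\sum g_iX_i\Big\|_{op}\lesssim\sqrt{\log(2q)}\,\max\Big(\Big\|\sum X_iX_i^\dagger\Big\|_{op},\Big\|\sum X_i^\dagger X_i\Big\|_{op}\Big)^{1/2}.$$

Apply it twice, as in [18], to the direct sum of the blocks over $r$ and $\omega$. The expected norm is at most $O(Ln^{-1/2})$ times the largest norm of four matrices. These are obtained from $X_{ii'}(k,k')$ by attaching each of $i,i'$ to the row index $k$ or to the column index $k'$. Recall that $\sum_s|\tilde\omega(\tau,s)|^2\le1$ for every $\tau$.

- For $(k\mid k',i,i')$, the rows have disjoint supports and squared norm at most $n$. The case $(k,i,i'\mid k')$ is symmetric.
- For $(k,i\mid k',i')$, the matrix is block diagonal in $h=i-k=i'-k'$. A block has entries $\tilde\omega(k'-k,k'-r-h)$ and squared Frobenius norm at most $n$.
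- For $(k,i'\mid k',i)$, the matrix is block diagonal in $h=i'+k=i+k'$. A block has entries $\tilde\omega(k'-k,k+2k'-r-h)$. Each argument occurs at most three times, so the squared Frobenius norm is at most $3n$.

This grouping therefore contributes $O(L)$. Since $L\lesssim K$, (7) follows. □

## APPENDIX B: PROOF OF PROPOSITION 5.1

1) Each inner product is $n^{-1}$ times a sum of bounded terms. Each term involves at most two entries of $d$, and each entry occurs in at most two terms. The sum thus splits into at most three sums of independent terms. Hoeffding's inequality and a union bound over $\mu$ give deviations $O(\eta)$.

A term has nonzero mean only when its two indices coincide. For a shift, this requires $h=0$. For a reversal, it happens at most twice.

2) Choose at most $K+1$ vectors among the $\pi_\mu^\dagger\xi$ and their reversals. By part 1, their Gram matrix is, up to entries $O(\eta)$, block diagonal in the orientation and in $h$. Each block is a principal submatrix of

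$$\Big(\frac{\sigma^2}n\sum_{k\in I}e((m-m')k)\Big)_{m,m'},$$

which is $\sigma^2$ times an orthogonal projection. Hence the squared moduli of the inner products of these vectors with $x$ sum to at most $(\sigma^2+O(K\eta))\|x\|^2$.

Since $K\rho^2=2$ and $K\eta\to0$, at most $K$ of the inner products can exceed $\rho$ in modulus. Applying the same estimate to all of those gives the bound on the $W$-norms.

3) Put $\iota(m)=n^{-1}\sum_{k\in I}e(mk)$. Then $\theta_0=\sigma^4\sum_m|\iota(m)|^2\bar e_{(0,m)}$, and $|\iota(m)|\lesssim(1+|m|)^{-1}$. By part 1,

$$\|\theta_d-\theta_0\|_W\lesssim K\eta+\sum_m\min\big(\rho^2,(1+|m|)^{-2}\big)=o(1).$$

Finally, $H(\check d)$ is empty, because $\eta=o(\rho)$. □
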